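# A Short Proof of the Hypergraph Reduction Bounds for Higher-order Binary Markov Random Fields

Claude

*Autonomous unpublished manuscript*

**Abstract**—Fix, Gruber, Boros and Zabih showed that every binary energy function on $n$ variables reduces to a small quadratic one with at most $n$ non-submodular terms. Their proof eliminates the variables in rounds, reduces the resulting higher-order terms in a second stage, and analyzes general and locally complete inputs separately. We obtain all of their resource bounds from a different quadratic function, given by one formula and checked in two paragraphs. For $t$ terms of degree at most $d$ it has $O(td)$ submodular terms rather than $O(td^2)$. Their identity for a group of terms follows from the same elementary inequality, by an argument that is essentially known. We also give a short proof that fusion moves are almost always locally complete, under their differentiability and non-vanishing assumptions and with monomials listed clique by clique. If cancellation between cliques is counted, that statement can fail, but it holds for real-analytic energies.

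## 1 Introduction

Graph cut methods work on quadratic functions of binary variables. To use them on a higher-order energy $f$, one looks for a *reduction*: a quadratic $q$ with $f(x)=\min_z q(x,z)$ for every binary $x$, where $z$ is a vector of new binary variables. A good reduction is small, and its non-submodular terms are few and light.

The main result of Fix, Gruber, Boros and Zabih [1] is that every $f$ has an explicit reduction with at most $n$ non-submodular terms, within the size and weight bounds of figure 1. They derive it by repeatedly applying an identity for positive terms with a common factor [1, Theorem 3.1].

In this paper we prove the result without any iteration. Each monomial is built up one variable at a time, each partial product gets a new variable, and each step gets a quadratic penalty. The only positive quadratic term in a penalty has the form $x_iy_i$, where $y_i$ is shared by all monomials. No intermediate higher-order polynomial arises, and one count covers both rows of bounds in [1].

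The simplification lies in the proof of the reduction and its bounds. For the identity alone, our proof is that of Boros and Gruber [2] written one term at a time, and we claim no further simplification. Our quadratic function also differs from the output of the algorithm in [1], so the experiments reported there do not apply to it.

Section 2 reviews earlier work. Section 3 gives the reduction and proves it correct, and sections 4 and 5 read off its size. Section 6, which is independent of the main proof, treats fusion moves.

| | New variables | Non-submodular terms | Submodular terms | Non-submodular weight |
|---|---|---|---|---|
| [1], worst case | $n+O(td)$ | $n$ | $O(td^2)$ | $(d-1)W$ |
| Section 4 | $n-1+(d-1)t$ | $n-1$ | $3(d-1)t$ | $(d-1)W$ |
| [1], completeness $c$ | $n+t/c$ | $n$ | $dt/c$ | $(d-1)W$ |
| Section 5 | $n-1+t/c$ | $n-1$ | $3t/c$ | $(d-1)W$ |

Fig. 1. Upper bounds for a polynomial with $n$ variables and $t$ terms of degree at most $d$, whose positive coefficients sum to $W$. Completeness is defined in section 5.

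## 2 Related Work

### 2.1 Term-by-term reductions

A quadratic term is *submodular* if its coefficient is negative and *non-submodular* if it is positive. A negative monomial can be reduced with one new variable and only submodular terms [3], [4]. Ishikawa's reduction [5] handles a positive monomial of degree $d$ at the cost of $\binom d2$ non-submodular terms.

### 2.2 Splitting off common parts

The proof in [1] applies the group identity to $x_1$, expands the result, and repeats with $x_2,\dots,x_n$. Each round creates higher-order terms of both signs. The positive ones feed later rounds, and the negative ones are finally reduced by [4]. The worst case bound follows each term through the rounds. The locally complete bound pads the polynomial with zero terms and tracks an invariant.

Boros and Gruber [2] give the shortest earlier proof of the identity that we know, and obtain the full reduction by the same recursion. They note that it leaves at most $n-1$ non-submodular terms, even for quadratic input. Our variables $y_i$ come from [1], [2]. Another iterative reduction that merges monomials is due to Yip et al. [6].

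### 2.3 Reduction by substitution

Rosenberg [7] enforces $w=ab$ by a large multiple of $ab+w(3-2a-2b)$. Recursively splitting monomials into shared subproducts appears in Buchheim and Rinaldi [8] and Anthony et al. [9]. Babbush et al. [10] scale Rosenberg's penalty by the coefficients of the terms that use it, totaling the two signs separately.

Our proof combines these ideas. We split Rosenberg's penalty into two halves, one for each direction of error, and charge each term only the half that its sign requires. One factor in every product is an original variable $x_i$, which lets $y_i$ absorb the positive term $ab$.

## 3 Reducing All Terms at Once

All variables in sections 3–5 take values in $\{0,1\}$. Write $\bar a=1-a$ and $x_H=\prod_{j\in H}x_j$. Let
$$f(x)=\sum_{H\in\mathcal H}\alpha_Hx_H,$$
where $\mathcal H$ is a family of $t$ subsets of $\{1,\dots,n\}$, each of size at most $d$, and $d\ge2$. Zero coefficients are allowed. Let $W$ be the sum of the positive coefficients.

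We use one fact about bits $a,b,y$:
$$a+b-1\;\le\;ab\;\le\;ay+b\bar y. \tag{1}$$
The left inequality says $\bar a\bar b\ge0$. The right one holds because $ay+b\bar y$ is $a$ or $b$, and it is an equality when $y=\bar a$. The identity of [1] is immediate.

**Theorem 3.1** ([1]): If $C\subseteq H$ and $\alpha_H>0$ for all $H\in\mathcal H$, then
$$f(x)=\min_{y}\sum_{H\in\mathcal H}\alpha_H\,\big(y\,x_C+\bar y\,x_{H\setminus C}\big).$$

*Proof:* By (1) each bracket is at least $x_H$, with equality for all $H$ at once when $y=1-x_C$. □

### 3.1 The construction

For a set $S$ with at least two elements, let $s$ denote its least element and let $S'=S\setminus\{s\}$. The *chain* of $H$, written $\operatorname{ch}(H)$, consists of those sets among $H,H',H'',\dots$ that have at least two elements. For example, the chain of $\{1,2,4,7\}$ consists of $\{1,2,4,7\}$, $\{2,4,7\}$ and $\{4,7\}$.

Let $\mathcal S=\bigcup_{H\in\mathcal H}\operatorname{ch}(H)$. The new variables are $y_1,\dots,y_{n-1}$ and one variable $w_S$ for each $S\in\mathcal S$. We also write $w_{\{i\}}=x_i$ and $w_\emptyset=1$. For $S\in\mathcal S$ define the penalties
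$$
\begin{aligned}
P_S^+&=x_sy_s+w_{S'}\bar y_s-w_S\,(x_s+w_{S'}-1),\\
P_S^-&=w_S\,(2-x_s-w_{S'}).
\end{aligned}\tag{2}
$$
The first will catch a value $w_S$ smaller than $x_sw_{S'}$, and the second a larger one. Let $\sigma(H)$ be $+$ if $\alpha_H>0$ and $-$ otherwise. The reduction is
$$q(x,y,w)=\sum_{H\in\mathcal H}\Big(\alpha_Hw_H+|\alpha_H|\sum_{S\in\operatorname{ch}(H)}P_S^{\sigma(H)}\Big). \tag{3}$$

**Theorem 3.2:** For arbitrary real coefficients $\alpha_H$ and every $x$, we have $f(x)=\min_{y,w}q(x,y,w)$.

*Proof:* Clearly $P_S^-\ge0$. Taking $a=x_s$ and $b=w_{S'}$ in (1) gives $P_S^+\ge ab-w_Sab\ge0$. Both penalties vanish when $y_s=\bar a$ and $w_S=ab$. Hence the assignment $y_i=\bar x_i$, $w_S=x_S$ gives $q=f(x)$.

For any other assignment, we show that the summand of $H$ in (3) is at least $\alpha_Hx_H$. This is clear unless $\alpha_Hw_H<\alpha_Hx_H$. In that case the deficit is $|\alpha_H|$, so it suffices to find one penalty on the chain that is at least 1.

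- If $\alpha_H>0$, then $w_H=0$ and $x_j=1$ for all $j\in H$. The sequence $w_H,w_{H'},\dots$ starts at 0 and reaches 1 at the singleton. At a step from 0 to 1 we have $w_S=0$ and $x_s=w_{S'}=1$, so $P_S^+=1$.
- If $\alpha_H<0$, then $w_H=1$ and $x_H=0$. When $P_S^-=0$, the value $w_S=1$ forces $x_s=w_{S'}=1$. If this held all along the chain, we would get $x_H=1$. So some $P_S^-\ge1$. □

## 4 Worst Case Performance

The size of the reduction can be read off from (2).

**Theorem 4.1:** Let $m=|\mathcal S|$. The reduction (3) has $n-1+m$ new variables and at most $3m$ submodular terms. It has at most $n-1$ non-submodular terms, of total weight at most $(d-1)W$. Moreover, $m\le(d-1)t$.

*Proof:* The quadratic monomials in the penalties of $S$ are $w_Sx_s$, $w_Sw_{S'}$ and $w_{S'}y_s$, with negative sign, and $x_sy_s$, with positive sign. The last has $s\le n-1$ and occurs only in $P_S^+$. A chain has at most $d-1$ members. Hence $m\le(d-1)t$, and a positive term contributes at most $(d-1)\alpha_H$ to the non-submodular weight. □

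## 5 Local Completeness

Let $\widehat{\mathcal H}$ be the family of all subsets of members of $\mathcal H$.

**Definition 5.1** ([1]): $\mathcal H$ has *local completeness* $c\in(0,1]$ if $|\mathcal H|\ge c\,|\widehat{\mathcal H}|$.

**Corollary 5.2:** If $\mathcal H$ has local completeness $c$, then $m\le t/c$ in Theorem 4.1.

*Proof:* $\mathcal S\subseteq\widehat{\mathcal H}$. □

This proves our two rows of figure 1. They imply the two rows of [1] for every higher-order energy, since $3t/c\le dt/c$ when $d\ge3$. When $d=2$ no $w_S$ is needed: by (1), replacing each positive $x_ix_j$, $i<j$, with $x_iy_i+x_j\bar y_i$ meets all the bounds of [1]. The proof of the main result is complete.

## 6 Local Completeness of Fusion Moves

Fix et al. also argue that local completeness is typical in vision [1, Theorem 6.1]. They sketch a proof and leave the details to a supplement, which we have not seen. We give a full proof here, and show that the way monomials are counted matters.

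Let $E(z)=\sum_Cf_C(z)$ be an energy on real images $z\in\mathbb R^n$, where $f_C$ depends only on the pixels of the clique $C$. Given a current image $I$ and a proposal $I'$, let $I^T$ agree with $I'$ on $T$ and with $I$ elsewhere. The fusion energy assigns the value $E(I^T)$ to the indicator vector of $T$. By Möbius inversion, the clique $C$ contributes to the monomial $x_S$, for $S\subseteq C$, the coefficient
$$\gamma_{C,S}(I,I')=\sum_{T\subseteq S}(-1)^{|S\setminus T|}f_C(I^T). \tag{4}$$
We need one standard fact.

**Lemma 6.1:** If $g:\mathbb R^N\to\mathbb R$ is continuously differentiable and $\partial_jg\ne0$ almost everywhere for some $j$, then $g\ne0$ almost everywhere.

*Proof:* The Borel set $\{g=0,\ \partial_jg\neq0\}$ meets each line in direction $j$ in isolated points, hence in countably many. It is null by Fubini's theorem. The other zeros of $g$ lie in the null set $\{\partial_jg=0\}$. □

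**Theorem 6.2:** Suppose that each $f_C$ is $|C|-1$ times continuously differentiable, and that for each $i\in C$ its mixed partial in the variables of $C\setminus\{i\}$ is nonzero almost everywhere. Let $\mathcal H$ consist of the sets $S$ with $\gamma_{C,S}\ne0$ for some clique $C\supseteq S$. Then $\mathcal H$ has local completeness 1 for almost every $(I,I')$.

*Proof:* Let $S\subsetneq C$ and pick $i\in C\setminus S$. Differentiate (4) once in $I'_j$ for each $j\in S$, and once in $I_j$ for each $j\in C\setminus(S\cup\{i\})$. A summand with $T\ne S$ is independent of some $I'_j$ with $j\in S$, so it disappears. What remains is the mixed partial of $f_C$ omitting $i$, evaluated at $I^S$, and this is nonzero almost everywhere.

Applying Lemma 6.1 $|C|-1$ times gives $\gamma_{C,S}\ne0$ almost everywhere. So outside a null set, $\mathcal H$ contains every proper subset of every clique, and is therefore closed under subsets. □

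This $\mathcal H$ keeps monomials whose coefficients cancel between cliques, as Corollary 5.2 permits. If they are discarded, the conclusion can fail under the same assumptions. Let $\varphi(u)=\max(u,0)^3$ and
$$f_{\{1,2,3\}}=z_1z_2\,(1+\varphi(z_3))+(z_1+z_2)z_3,\qquad f_{\{1,2,4\}}=-z_1z_2+(z_1+z_2)z_4.$$
All six mixed second partials are nonzero almost everywhere. Put $\delta=(I_1'-I_1)(I_2'-I_2)$. On the open set where $\delta\ne0$ and $I_3<0<I_3'$, the total coefficient of $x_1x_2x_3$ is $\delta\varphi(I_3')\ne0$, while that of $x_1x_2$ is $\delta\varphi(I_3)=0$.

This cannot happen for analytic energies, such as fields of experts with Student-t experts [11] and a quadratic data term.

**Theorem 6.3:** If $E$ is real-analytic on $\mathbb R^n$, then for almost every $(I,I')$ the monomials with nonzero total coefficient have local completeness 1.

*Proof:* The total coefficient $\gamma_S$ is given by (4) with $E$ in place of $f_C$. A real-analytic function on $\mathbb R^N$ is either identically zero or nonzero almost everywhere [12]. So outside a null set, the monomials present are exactly those with $\gamma_S\not\equiv0$. For $j\notin S$,
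$$\gamma_{S\cup\{j\}}(I,I')=\gamma_S(I^{\{j\}},I')-\gamma_S(I,I').$$
Thus $\gamma_{S\cup\{j\}}\not\equiv0$ implies $\gamma_S\not\equiv0$, and the family is closed under subsets. □
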